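# When Policies Cannot See Their Own Actions: The Sharp Price of Smoothness under Sensor Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence policies for unreliable sensors often receive past observations but not past actions, and their robustness guarantees ask for a small Lipschitz constant. We determine what these two choices cost together. For stable linear-quadratic-Gaussian systems under two-layer Markov sensor failure, we study the least excess cost of a policy that is $\Lambda$-Lipschitz in past readings. For almost every system, this cost is $\Lambda^{-\alpha+o(1)}$, where $\alpha=\kappa$ if $\kappa\ge1$ and $\alpha=2/(3-\kappa)$ if $\kappa<1$. Here $\kappa$ is the tail index of a matrix product driven by the failures. The lower bound holds for every architecture and context length, and a stateless policy with context $O(\log\Lambda)$ matches it. Policies that are affine in the readings achieve only the exponent $\kappa$. When $\kappa<1$, they are beaten by a policy that rounds its readings.

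## 1 Introduction

Vogt-Lowell et al. (2026) study control under persistent, correlated sensor outages. Their most robust agent is a stateless Transformer that reads recent masked observations, and their degradation bound improves as the policy's Lipschitz constant decreases. The agent's buffer contains no actions. How close to optimal can a smooth policy of this kind be?

A deterministic policy loses no information by omitting its actions, because it can recompute them from the full history. During an outage, however, that computation can be unstable, even when the plant, the filter and the closed loop are all stable. The optimal action then depends very sharply on old readings. We quantify the resulting conflict between smoothness and performance.

- *A sharp exponent.* We find the polynomial rate of the optimal excess cost in $\Lambda$, for every nondegenerate two-layer failure model and almost every stable linear system.
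- *A phase transition.* When $\kappa\ge1$, switching off the optimal controller during bad outages attains the optimal exponent. When $\kappa<1$, nonlinear policies are polynomially better than affine ones, and their exponent is never below $2/3$.
- *A separation between inputs.* If past actions are also supplied, a fixed finite Lipschitz constant suffices for exact optimality.

## 2 Related Work

**Sensor Failure and Smoothness** The failure model and the smoothness condition come from Vogt-Lowell et al. (2026), who bound the degradation of a given policy. Barbara et al. (2024) observe empirically that Lipschitz bounds improve robustness but hurt performance when too tight. Sinopoli et al. (2004) and Schenato et al. (2007) treat filtering and control under packet loss without a smoothness constraint.

**Transformer Controllers** Goel and Bartlett (2024) approximate the optimal linear-quadratic-Gaussian controller with a Transformer that is fed its own earlier estimates. Closest to our question, AL-Sunni et al. (2026) use a window of outputs alone. They show that the omitted part of the optimal action decays geometrically if the optimal controller is itself stable, and they leave the comparison with action inputs to future work. Neither paper treats failures or gives a lower bound in terms of smoothness. Xia et al. (2023) report a large empirical benefit from action inputs.

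**Stable and Nonlinear Controllers** It is classical that requiring a linear controller to be stable can prevent stabilization or optimality (Youla et al., 1974; Corrado et al., 2000). Nonlinear and quantized policies can beat linear ones under nonclassical information patterns (Witsenhausen, 1968; Mitter and Sahai, 1999). Here the information pattern is classical, and smoothness creates the advantage.

**Proof Techniques** Our index is of the type introduced by Kesten (1973). The lower bound follows one random line of descent under a changed measure, in the spirit of Lyons et al. (1995). The upper bound uses randomized smoothing (Duchi et al., 2012). A similar balance between small oscillations and costly transitions gives the exponent $2/3$ in Müller (1993).

## 3 Sensor Failure Model

There are $d$ sensors, divided into $g$ groups. Each sensor and each group has an independent stationary two-state Markov chain. The transition probabilities $p_{\rm fail},p_{\rm recover},p^{\rm group}_{\rm fail},p^{\rm group}_{\rm recover}$ lie in $(0,1)$. The mask entry $M_{t,i}$ is one when sensor $i$ and its group are both up. We call the all-up mask a *reset* and the all-down mask a *blackout*.

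A *word* $w$ is a finite sequence of masks, with stationary probability $\operatorname{pr}(w)>0$. The joint chain has a strictly positive transition matrix, so

$$c\operatorname{pr}(w)\le \mathbb P(\text{the next masks form }w\mid\text{past masks})\le C\operatorname{pr}(w).\tag{1}$$

In particular, $k$ consecutive steps contain no reset with probability at most $e^{-ck}$. Throughout, $c,C>0$ denote constants independent of time, the policy and $\Lambda$.

The plant, readings and cost are

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=M_t\odot x_t,\qquad J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t].$$

The vectors $x_0,\xi_0,\xi_1,\dots$ are independent $\mathcal N(0,W)$ and independent of the masks. A *system* is a tuple $(A,B,Q,R,W)$ with $Q,R,W\succ0$ and $A$ of spectral radius less than one.

## 4 Sequence-based Policies

### 4.1 Smooth policies

A policy is a sequence of measurable maps $u_t=f_t(y_{0:t},M_{0:t},\omega)$, where $\omega$ is independent randomness. It is *$\Lambda$-smooth* if, for all fixed masks and $\omega$,

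$$|f_t(y,M,\omega)-f_t(y',M,\omega)|\le\Lambda\sum_{j\le t}\|y_j-y_j'\|_1.$$

Dependence on the masks is unrestricted. This class contains the Gaussian policies with state-independent variance that satisfy the Wasserstein condition of Vogt-Lowell et al. on their buffer, with constant $\Lambda$.

Let $J^*$ be the optimal cost over all policies under the same failures, and set

$$\operatorname{Gap}(\Lambda)=\inf\{J-J^*:\text{the policy is }\Lambda\text{-smooth}\}.$$

Define $\operatorname{Gap}_{\rm aff}(\Lambda)$ by also requiring each $f_t$ to be affine in $y$.

### 4.2 The optimal policy

Let $K$ be the optimal state-feedback gain, so that $A_K=A+BK$ is stable. Let $\mu_t,\Sigma_t$ be the mean and covariance of $x_t$ given $\omega$ and the history before time $t$. If $\Gamma$ selects the working coordinates of a mask $M$, put

$$\Pi_M(\Sigma)=I-\Sigma\Gamma^\top(\Gamma\Sigma\Gamma^\top)^{-1}\Gamma,\qquad \mathcal R_M(\Sigma)=A\Pi_M(\Sigma)\Sigma A^\top+W.$$

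Thus $\Pi_M(\Sigma)$ is the $\Sigma^{-1}$-orthogonal projection onto the failed coordinates. With $\Pi_t=\Pi_{M_t}(\Sigma_t)$, the Kalman filter is

$$\hat x_t=\Pi_t\mu_t+(I-\Pi_t)y_t,\qquad \mu_{t+1}=A\hat x_t+Bu_t,\qquad \Sigma_{t+1}=\mathcal R_{M_t}(\Sigma_t).\tag{2}$$

Each $\mathcal R_M$ preserves $\mathcal S=\{\Sigma:W\preceq\Sigma\preceq\Sigma_\infty\}$, where $\Sigma_\infty=A\Sigma_\infty A^\top+W$. The optimal action is $K\hat x_t$. In terms of the deviation $\delta_t=u_t-K\hat x_t$,

$$\mu_{t+1}=A_K\Pi_t\mu_t+A_K(I-\Pi_t)y_t+B\delta_t.\tag{3}$$

Products of the matrices $A\Pi_t$ decay uniformly (Lemma A.1). Hence $K\hat x_t$ has a bounded Lipschitz constant as a function of readings *and actions*. Eliminating the actions replaces $A\Pi_t$ by $A_K\Pi_t$, whose products can grow.

## 5 Theory

For a word $w=M_1\cdots M_k$, run the covariance recursion from $\Sigma_1=\Sigma$. Let $\mathcal R_w(\Sigma)=\Sigma_{k+1}$ and

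$$\Phi_w(\Sigma)=A_K\Pi_k\cdots A_K\Pi_1,\qquad N_w=\max_{\Sigma\in\mathcal S}\|\Phi_w(\Sigma)\|.$$

The *tail index* is

$$\kappa=\sup\Big\{p>0:\ \sum_w\operatorname{pr}(w)N_w^p<\infty\Big\}.$$

Words containing a reset have $N_w=0$, and always $N_w\le C^{|w|}$. Therefore $\kappa>0$, and the series converges for every $0<p<\kappa$.

The lower bound uses three nondegeneracy conditions.

**Assumption 5.1 (Nonresonance).** $A$ has distinct eigenvalues $a_1,\dots,a_d$, and $A_K$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_d$. Moreover, $\lambda_i\ne\lambda_ja^{\mathbf k}$ for all $i,j$ and all nonzero multi-indices $\mathbf k\in\mathbb N^d$.

**Assumption 5.2 (Cyclicity).** Each coordinate vector $e_i$ is cyclic for $A_K$.

**Assumption 5.3 (No accidental rank loss).** For every nonempty word $w$, the rank of $\Phi_w(\Sigma_\infty)$ equals the least number of failed sensors in a mask of $w$.

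**Theorem 5.4 (The price of smoothness).** *Define*

$$\alpha(\kappa)=\begin{cases}\dfrac{2}{3-\kappa},&\kappa<1,\\[2mm] \kappa,&\kappa\ge1.\end{cases}$$

*Assumptions 5.1–5.3 hold for Lebesgue-almost every system. Under them, for every failure model of Section 3, as $\Lambda\to\infty$,*

$$\operatorname{Gap}(\Lambda)=\Lambda^{-\alpha(\kappa)+o(1)},\qquad \operatorname{Gap}_{\rm aff}(\Lambda)=\Lambda^{-\kappa+o(1)}.$$

*For $\kappa=\infty$, this means decay faster than every power. The upper bounds hold without the assumptions. For finite $\kappa$, they are attained by deterministic, time-invariant functions of the last $O(\log\Lambda)$ readings and masks.*

**Interpretation of the bound.** The optimal controller needs a gain above $\Lambda$ with probability about $\Lambda^{-\kappa}$. Giving up on those occasions yields the affine rate.

Alternatively, the policy can round its readings to a grid of spacing $\eta$, at cost $\eta^2$. The controller then has zero slope away from the cell boundaries. A reading falls within $1/\Lambda$ of a boundary with probability about $1/(\eta\Lambda)$. A one-cell error is amplified to order one with probability about $\eta^\kappa$. Minimizing $\eta^2+\eta^{\kappa-1}/\Lambda$ gives $\Lambda^{-2/(3-\kappa)}$. The main work is to show that no policy improves on the better of these two constructions.

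**Dependence on the mask process.** Let $M$ be the mask in which only sensor 1 is down. Let $\Sigma_*$ be the fixed point of $\mathcal R_M$ in $\mathcal S$, which is unique by Lemma A.1. The matrix $A_K\Pi_M(\Sigma_*)$ has rank at most one, and its trace $\lambda_*$ is continuous in the system. Considering the words $M^k$ shows that, if $|\lambda_*|>1$,

$$\kappa\le\frac{\ln(1/q)}{\ln|\lambda_*|},\qquad q=(1-p_{\rm recover})(1-p_{\rm fail})^{d-1}(1-p_{\rm fail}^{\rm group})^g.\tag{4}$$

Now multiply all four transition probabilities by a factor tending to zero. Every marginal up-rate stays fixed, but $\kappa\to0$. Persistence alone therefore drives the affine exponent to $0$ and the unrestricted exponent to $2/3$.

## 6 An Example

For $d\ge2$ and $\gamma>2$, take $A=I/2$, $W=I$, $B=e_1+e_2$ and $R=8/7$. Put $\varphi=-\gamma e_1+(1+\gamma)e_2$, and let $Q$ be $\varphi\varphi^\top$ plus the orthogonal projector onto $B^\perp$.

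Control does not affect the component of $x$ in $B^\perp$, and $\varphi^\top B=1$. The problem for $\varphi^\top x$ is therefore scalar. Its Riccati solution is $8/7$, which gives $K=-\varphi^\top/4$. Since $\Sigma_*$ is diagonal,

$$\lambda_*=(A_K)_{11}=\tfrac12+\tfrac\gamma4>1.$$

By (4) and continuity, taking $\gamma$ large gives an open set of systems with $\kappa<1$ for any prescribed failure model.

Conversely, fix $\gamma$ and let the failure probabilities tend to zero and the recovery probabilities to one. Each step is then a reset with conditional probability tending to one. So $\kappa\to\infty$ uniformly near this system, while (4) keeps it finite. Both regimes of Theorem 5.4 thus occur on sets of positive measure.

## 7 Discussion

The bound of Vogt-Lowell et al. compares one policy with and without masking, and it favors smoothness. Theorem 5.4 compares smooth policies with the best policy under masking, and it gives the opposing cost. Longer context cannot remove this cost. Action inputs can, as can a recurrent state that is allowed to expand during outages.

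The result is limited to stable linear plants whose working sensors are exact. It identifies exponents but not constants, and its lower bound excludes a null set of systems. It concerns which policies exist, and does not say which ones training will find.

## 8 Conclusion

For almost every stable linear system, one tail index determines the polynomial price of smoothness under sensor failure. Affine policies attain the optimal exponent exactly when that index is at least one. Below one, rounding the readings attains it. Supplying past actions removes the price altogether.

## A Appendix

The proof of Theorem 5.4 uses four lemmas. We write $L=\ln\Lambda$ and take $\Lambda$ large. The symbol $\lesssim$ hides constants and fixed powers of $L$.

### A.1 Preliminary lemmas

**Lemma A.1 (Filter contraction).** *There is $\theta<1$ such that $\|A\Pi_{t+k-1}\cdots A\Pi_t\|\le C\theta^k$ for all masks. There is also an open set $\Omega\supset\mathcal S$ of complex symmetric matrices on which each $\Pi_M$ is bounded and holomorphic, and which satisfies $\mathcal R_M(\Omega)\subset\Omega$ and $\operatorname{diam}\mathcal R_w(\Omega)\le C\theta^{|w|}$.*

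*Proof.* For $\Sigma\in\mathcal S$, put $F=A\Pi_M(\Sigma)$ and $\Sigma'=\mathcal R_M(\Sigma)$. Then $F\Sigma F^\top=\Sigma'-W\preceq\theta_0\Sigma'$ for a uniform $\theta_0\in(0,1)$. Hence $\|\Sigma'^{-1/2}F\Sigma^{1/2}\|\le\theta:=\sqrt{\theta_0}$, and the first claim follows by telescoping.

The derivative of $\mathcal R_M$ at $\Sigma$ is $D\mapsto FDF^\top$. It contracts by $\theta_0$ from the norm $\|D\|_\Sigma=\|\Sigma^{-1/2}D\Sigma^{-1/2}\|$ to the norm $\|\cdot\|_{\Sigma'}$. By compactness, for small $r_0$ and all complex symmetric $D$ with $\|D\|_\Sigma<r_0$,

$$\|\mathcal R_M(\Sigma+D)-\Sigma'\|_{\Sigma'}\le\theta\|D\|_\Sigma.$$

Let $\Omega$ be the union of these balls. It is invariant, and $\mathcal R_w(\Omega)$ lies within $C\theta^{|w|}$ of $\mathcal R_w(\mathcal S)$. Integrating the derivative along segments in the convex set $\mathcal S$ bounds the diameter of $\mathcal R_w(\mathcal S)$. ∎

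**Lemma A.2 (Excess cost).** *Every policy satisfies*

$$c\liminf_T\frac1T\sum_{t<T}\mathbb E|\delta_t|^2\le J-J^*\le C\limsup_T\frac1T\sum_{t<T}\mathbb E|\delta_t|^2.$$

*Proof.* Let $X\succ0$ solve the control Riccati equation. By the classical completion of squares and the orthogonality of the filtering error, the expected cost up to time $T$ is

$$\sum_{t<T}\mathbb E[\delta_t^\top(R+B^\top XB)\delta_t]-\mathbb E[x_T^\top Xx_T]+J_T^0,$$

where $J_T^0$ does not depend on the policy. The covariances depend only on the masks since the last reset, so $J_T^0/T$ converges. If $J<\infty$, then $\mathbb E|x_T|^2$ is bounded along a subsequence. This gives both inequalities with $\lim J_T^0/T$ in place of $J^*$. Taking $\delta_t\equiv0$ identifies that limit as $J^*$. ∎

**Lemma A.3 (Genericity).** *Assumptions 5.1–5.3 hold for almost every system.*

*Proof.* Systems form a connected open set on which $K$ and $\Sigma_\infty$ are real-analytic. The assumptions ask that countably many analytic functions be nonzero. These are discriminants, determinants, the symmetric products $\prod_{i,j,|\mathbf k|=n}(\lambda_i-\lambda_ja^{\mathbf k})$, and sums of squared minors. It suffices to make each one nonzero somewhere.

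Take $B=0$, so that $A_K=A$. Assumptions 5.1 and 5.2 hold if $A$ has multiplicatively independent eigenvalues in $(0,1)$ and a generic eigenbasis.

For Assumption 5.3, fix a word of length $k$ whose least number of failures is $r\ge1$. The case $r=0$ is trivial, and the rank never exceeds $r$. Take $W=I$ and $A=\varepsilon UU^\top$, where $U$ is $d\times r$ with all $r\times r$ minors nonzero. As $\varepsilon\to0$, each $\Pi_j$ tends to a coordinate projection $P_j$, and

$$\varepsilon^{-k}\Phi_w(\Sigma_\infty)\to U(U^\top P_kU)\cdots(U^\top P_2U)U^\top P_1.$$

Each $U^\top P_jU$ is invertible, so the limit has rank $r$. ∎

### A.2 Amplifying an arbitrary direction

**Lemma A.4 (Expanding blocks).** *Suppose Assumptions 5.1–5.3 hold and $p>\kappa$. There are integers $m\ge1$ and $n\ge2$ such that, for every $\Sigma\in\mathcal S$, every $z\in\mathbb R^d$ and every mask history, the word $w$ of the next $m$ masks satisfies*

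$$|\Phi_w(\Sigma)z|\ge(n+1)|z|$$

*with conditional probability at least $n^{-p}$.*

*Proof.*

*Step 0: generating functions.* Put $V_w=\sup_\Omega\|\Phi_w\|$ and $\rho(w)=\operatorname{pr}(w)V_w^p$. We have $\Phi_{vw}(\Sigma)=\Phi_w(\mathcal R_v\Sigma)\Phi_v(\Sigma)$. Thus (1) and Lemma A.1 give $\rho(vw)\le C\rho(v)\rho(w)$.

Let $Z_r(\chi)=\sum\rho(w)\chi^{|w|}$, summed over words whose masks all have at least $r$ failures. Let $\chi_r>0$ be its radius of convergence, with $\chi_{d+1}=\infty$.

We have $\chi_1<1$. Otherwise, for $\kappa<p'<p$, Hölder's inequality would give

$$\sum_{|w|=k}\operatorname{pr}(w)N_w^{p'}\le e^{o(k)}e^{-ck(1-p'/p)},$$

contradicting the definition of $\kappa$. Fix the largest $r$ with $\chi_r<1$. By Fekete's lemma, the $k$th coefficient of $Z_r$ is at least $c\chi_r^{-k}$. Hence $Z_r(\chi)\to\infty$ as $\chi\uparrow\chi_r$.

*Step 1: growth is visible at $\Sigma_\infty$.* Call $w$ *$\varepsilon$-good* if $\|\Phi_w(\Sigma_\infty)\|\ge\varepsilon V_w>0$. We claim that, for some $\varepsilon>0$,

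$$\sum_{w\ \varepsilon\text{-good}}\rho(w)\chi_r^{|w|}=\infty.\tag{5}$$

In this step we use only masks with at least $r$ failures. Suppose the last mask of $v$ has exactly $r$. For every $\Sigma\in\Omega$, the range of $\Phi_v(\Sigma)$ lies in the image under $A_K$ of those $r$ coordinates. By Assumption 5.3, that image is the range of $\Phi_v(\Sigma_\infty)$. It follows that

$$\|\Phi_w(\mathcal R_v\Sigma_\infty)\Phi_v(\Sigma)\|\le C_v\|\Phi_{vw}(\Sigma_\infty)\|,$$

where $C_v$ does not depend on $w$ or $\Sigma$. Cauchy's estimate and Lemma A.1 give $\|\Phi_w(\mathcal R_v\Sigma)-\Phi_w(\mathcal R_v\Sigma_\infty)\|\le C\theta^{|v|}V_w$. Therefore

$$V_{vw}\le C_v\|\Phi_{vw}(\Sigma_\infty)\|+C\theta^{|v|}V_vV_w.$$

If $\varepsilon\le1/(2C_v)$, then either $vw$ is good or $\rho(vw)\le C\theta^{p|v|}\rho(v)\rho(w)$.

Fix $\ell,\ell'$, and choose $\varepsilon$ small enough for all such $v$ of length at most $\ell+\ell'$. Classify longer words by whether a mask with exactly $r$ failures occurs in positions $\ell+1,\dots,\ell+\ell'$. For $\chi<\chi_r$, this gives

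$$Z_r(\chi)\le C_{\ell,\ell'}+\sum_{w\text{ good}}\rho(w)\chi_r^{|w|}+CZ_r(\chi)\Big[\sum_{|v|>\ell}\rho(v)(\theta^p\chi_r)^{|v|}+\sum_{|v|=\ell}\rho(v)\chi_r^\ell\sum_{v'}\rho(v')\chi_r^{\ell'}\Big].$$

Here $v'$ ranges over words of length $\ell'$ whose masks have at least $r+1$ failures, and $C$ is independent of $\ell,\ell'$. The first term in brackets tends to zero as $\ell\to\infty$. For fixed $\ell$, the second tends to zero as $\ell'\to\infty$, because $\chi_r<\chi_{r+1}$. Make the bracket at most $1/(2C)$ and let $\chi\uparrow\chi_r$. This proves (5).

*Step 2: blackouts connect every direction to a good word.* A run of $\ell$ blackouts multiplies vectors by $A_K^\ell$ and sends $\Sigma$ to

$$\Sigma^{(\ell)}=\Sigma_\infty+A^\ell(\Sigma-\Sigma_\infty)(A^\top)^\ell.$$

We claim that there are $\ell_0$ and $c>0$ such that, for all good $w$, all $\Sigma\in\mathcal S$ and all $i$,

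$$\max_{\ell\le\ell_0}|\Phi_w(\Sigma^{(\ell)})A_K^{\ell+1}e_i|\ge cV_w.\tag{6}$$

If not, apply Montel's theorem to the functions $\Phi_w/V_w$ along a sequence of counterexamples. We obtain a holomorphic $f$ on $\Omega$, a matrix $\Sigma\in\mathcal S$ and an index $i$ such that $f(\Sigma_\infty)\ne0$ and $f(\Sigma^{(\ell)})A_K^{\ell+1}e_i=0$ for all $\ell$.

Write $A_Ke_i=\sum_jz_j$ with $A_Kz_j=\lambda_jz_j$. By Assumptions 5.1 and 5.2, the $z_j$ form a basis. Diagonalize $A$ and expand $f$ at $\Sigma_\infty$. For all large $\ell$, we get the absolutely convergent identity

$$\sum_{j,\mathbf k}(\lambda_ja^{\mathbf k})^\ell f_{\mathbf k}z_j=0,\qquad f_{\mathbf 0}=f(\Sigma_\infty).$$

Only finitely many terms have a base of modulus at least $\lambda_{\min}=\min_j|\lambda_j|$. By dominated convergence, the others sum to $o(\lambda_{\min}^\ell)$. Group the finitely many terms by base and invert a Vandermonde matrix. Each group's coefficient must vanish. By nonresonance, the coefficient of the base $\lambda_j$ is $f_{\mathbf 0}z_j$. Thus $f_{\mathbf 0}=0$, a contradiction.

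Now let $\Sigma\in\mathcal S$ and $|z|=1$. The mask in which only sensor $i$ is down sends $z$ to

$$\frac{e_i^\top\Sigma^{-1}z}{(\Sigma^{-1})_{ii}}\,A_Ke_i,$$

and the coefficient has modulus at least $c$ for some $i$. Together with (6), this gives a fixed finite list of words $v$, of length at most $\ell_0+1$, with the following property. For every $\Sigma$, unit $z$ and good $w$, one of them satisfies $|\Phi_{vw}(\Sigma)z|\ge cV_w$.

*Step 3: choose the block.* By (5), the good words of length $k$ have total weight at least $\chi_r^{-k}/k^2$ for infinitely many $k$. Those with $V_w<1$ contribute at most one. The others fall into $O(k)$ dyadic classes of $V_w$. So we can find a level $V_*$ and a set $\mathcal W$ of good words of one length $k$, all with $V_w\ge V_*$, for which $\operatorname{pr}(\mathcal W)V_*^p$ is arbitrarily large.

Given $\Sigma$ and $z$, one prefix $v$ from the list serves a fixed fraction of the probability of $\mathcal W$. Pad the resulting words with blackouts to length $m=k+\ell_0+1$. Since $A_K$ is invertible, they amplify $z$ by at least $cV_*$. By (1), their conditional probability is at least $c\operatorname{pr}(\mathcal W)$. These constants do not depend on $\mathcal W$, so $n=\lfloor cV_*\rfloor-1$ works once $\operatorname{pr}(\mathcal W)V_*^p$ is large. ∎

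### A.3 Proof of Theorem 5.4: lower bounds

Let $\kappa<\infty$, fix $p>\kappa$, and take $m,n$ from Lemma A.4. Fix $\beta>\alpha(p)$ in the general case and $\beta>p$ in the affine case. We show that, for large $\Lambda$, no admissible policy has $J-J^*\le\Lambda^{-\beta}$. Letting $p\downarrow\kappa$ then gives the lower bounds.

We vary one reading and follow the resulting curve of state estimates. The masks keep stretching this curve, while smoothness limits how far it can stretch. The policy must therefore deviate from the optimal action somewhere on the curve.

*Step 0: scales.* Suppose such a policy exists. Put $h=L^{-2}$ and

$$\eta=\Lambda^{-1/(3-\min(p,1))}\quad\text{(general case)},\qquad \eta=h^2\quad\text{(affine case)}.$$

Let $k_0=\lceil\log_n(1/\eta)\rceil$, $k_1=\lceil\log_n(\Lambda/h^2)\rceil$ and $T=k_1m\le CL$. By Lemma A.2, some stretch of $T+1$ consecutive times, relabeled $0,\dots,T$, satisfies

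$$\sum_{t=0}^T\mathbb E|\delta_t|^2\lesssim\Lambda^{-\beta}.\tag{7}$$

Block $0$ is time $0$. Block $k\ge1$ consists of the times $(k-1)m+1,\dots,km$.

*Step 1: an auxiliary experiment.* Sample $\omega$ and the history before time $0$ from their true law. Make time $0$ a reset, and write $y_0=\mu_0+\Sigma_0^{1/2}(s,\zeta)$. Sample $\zeta$ as a standard Gaussian in $\mathbb R^{d-1}$, and leave $s\in\mathbb R$ free.

With later masks and readings held fixed, $u_t,\mu_t,\delta_t$ are functions of $s$. They are $C\Lambda$-Lipschitz by smoothness, (2) and Lemma A.1. For $t\ge1$, (3) gives

$$\mu_{t+1}(s)-\mu_{t+1}(s')=A_K\Pi_t\big(\mu_t(s)-\mu_t(s')\big)+B\big(\delta_t(s)-\delta_t(s')\big).\tag{8}$$

For $t=0$, the first term on the right is replaced by $A_K\Sigma_0^{1/2}e_1(s-s')$, whose norm is comparable to $|s-s'|$.

Start with the interval $I=[s_0,s_0+\eta]$, where $s_0$ is uniform on $[0,1]$. In each block $k\ge1$, proceed as follows.

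1. Let $z$ be the difference of $\mu_{(k-1)m+1}$ between the endpoints of $I$. Draw the block's masks from their true conditional law, conditioned on the event of Lemma A.4 for $z$ and the current covariance.
2. Draw each reading $y_t$ from its true conditional law with $s$ set to the left endpoint $s_t$ of $I$.
3. If $\mu_{km+1}(I)$ has diameter at least $nh$, *split*: replace $I$ by a uniformly chosen piece, as defined next.

In the general case, choose $s'<s''$ in $I$ whose images are at least $nh$ apart. Starting from $s'$, cut at the first point whose image is at distance $h$ from the image of the previous cut. Repeating this gives $n$ pieces. In the affine case, cut $I$ into $\lfloor\text{diameter}/h\rfloor\ge n$ equal pieces. In both cases, the pieces have disjoint interiors. The image of each has diameter at most $2h$, and the images of its endpoints are at least $h$ apart.

Write $\widehat{\mathbb E}$ for expectation in this experiment. Let $I_t$ be the interval in force at time $t$, and let $b_t$ be the product of the numbers of pieces in all earlier splits. The Lipschitz bound and disjointness give

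$$|I_t|\ge ch/\Lambda,\qquad \widehat{\mathbb E}\big[b_t|I_t|\big]\le\eta.\tag{9}$$

Call time $t$ a *defect* if $\max_{I_t}|\delta_t|>h^2$. Let $G_t$ be the event that no time before $t$ is a defect and that $|y_j-M_j\odot\mu_j(s_j)|\le L$ for $1\le j\le t$. The latter condition fails somewhere up to time $T$ with probability $o(1)$.

On $G_t$, equation (8) has two consequences up to time $t$. First, $\operatorname{diam}\mu_j(I_j)\le Ch$, because each block starts with diameter at most $nh$. Second, once a split occurs, every later completed block ends in a split, because the images of its endpoints separate to at least $(n+1)h-Ch^2\ge nh$.

*Step 2: change of measure.* Let $t$ lie in block $k$. Let $F\ge0$ be a function of $\omega$ and the history through time $t$, and write $F(s)$ to display its dependence on $s$. Then

$$\widehat{\mathbb E}\Big[\mathbf 1_{G_t}\,b_t\int_{I_t}F(s)\,ds\Big]\le C\eta\,n^{pk}\,\mathbb EF,\tag{10}$$

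$$\widehat{\mathbb E}\big[\mathbf 1_{G_t}\mathbf 1_{\{b_t=1\}}\big(F(s_0)+F(s_0+\eta)\big)\big]\le Cn^{pk}\,\mathbb EF.\tag{11}$$

To prove these, compare the auxiliary density with the true density at a point $s\in I_t$. Forcing the reset costs a constant factor. The masks of each block, or any initial part of them, cost at most $n^p$. On $G_t$ we have $|\mu_j(s)-\mu_j(s_j)|\le Ch$, so the Gaussian densities of the readings cost at most $\exp(CT(hL+h^2))\le C$. The true density of $s$ is bounded below on $[0,2]$. This proves (11).

For (10), the factor $b_t$ cancels the probability of the sequence of chosen pieces. With $s_0$ and the rest of the history fixed, different sequences give intervals with disjoint interiors. Finally, a given $s$ can arise only when $s_0\in[s-\eta,s]$, which supplies the factor $\eta$.

*Step 3: splitting starts by block $k_0$.* Say that the experiment *starts slowly* if $G_{k_0m}$ holds and none of blocks $1,\dots,k_0$ ends in a split. Put

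$$\Delta_k=|\mu_{km+1}(s_0+\eta)-\mu_{km+1}(s_0)|,\qquad D_k=\sum_{t\in\text{block }k}\big(|\delta_t(s_0)|+|\delta_t(s_0+\eta)|\big).$$

On a slow start, (8) gives $\Delta_0\ge c\eta-CD_0$ and $\Delta_k\ge n\Delta_{k-1}-CD_k$ for $1\le k\le k_0$. Also $n^{-k_0}\Delta_{k_0}<nh\eta=o(\eta)$. Hence $\sum_{k\le k_0}n^{-k}D_k\ge c\eta$.

By Markov's inequality, Cauchy–Schwarz, (11) and (7), a slow start has probability

$$\lesssim\eta^{-1}\Lambda^{-\beta/2}\sum_{k\le k_0}n^{(p/2-1)k}\lesssim\big(\Lambda^{-\beta}\eta^{-\max(2,p)}\big)^{1/2}.$$

For our choices of $\eta$, this decays as a negative power of $\Lambda$. Without a slow start, on $G_t$ with $t$ in block $k$,

$$b_t\ge\max(1,n^{k-k_0})\ge c\max(1,\eta n^k).\tag{12}$$

*Step 4: defects are unlikely.* In the general case, a defect forces $\int_{I_t}|\delta_t|^2\ge ch^6/\Lambda$, by (9) and the Lipschitz bound. Apply (10) with $F=|\delta_t|^2$, and use (7) and (12). The probability that $G_t$ holds, $t$ is a defect and the start is not slow is

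$$\lesssim\Lambda^{1-\beta}n^{pk}\min(\eta,n^{-k})\lesssim\begin{cases}\Lambda^{1-\beta}\eta^{1-p},&p<1,\\ \Lambda^{p-\beta},&p\ge1.\end{cases}$$

Both expressions equal $\Lambda^{\alpha(p)-\beta}$.

In the affine case, $b_t=\eta/|I_t|$ and $\delta_t$ is affine in $s$. The mean square of an affine function on an interval is at least a quarter of its maximum square. A defect thus forces $b_t\int_{I_t}|\delta_t|^2\ge\eta h^4/4$. By (10), the corresponding probability is $\lesssim n^{pk}\Lambda^{-\beta}\lesssim\Lambda^{p-\beta}$.

In both cases, the sum over $t\le T$ tends to zero.

*Step 5: contradiction.* With probability $1-o(1)$, the event $G_T$ holds and the start is not slow. On this event, (9) and (12) give

$$b_T|I_T|\ge c\eta\,n^{k_1}h/\Lambda\ge c\eta/h.$$

Since $h\to0$, this contradicts the expectation bound in (9). ∎

### A.4 Proof of Theorem 5.4: upper bounds

Fix $0<p<\kappa$. We construct $C\Lambda$-smooth policies: an affine one with excess cost $\lesssim\Lambda^{-p}$ and, for $p<1$, a nonlinear one with excess cost $\lesssim\Lambda^{-2/(3-p)}$. Rescaling $\Lambda$ and letting $p\uparrow\kappa$ then completes the proof.

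*Step 0: the ideal controller.* Choose $H=\lceil C_1L\rceil$ so that $H$ consecutive steps lack a reset with probability at most $\Lambda^{-\max(1,p)}$. Let $\tau\le t$ be the latest reset, and call $t$ *covered* if $\tau$ exists and $t-\tau<H$. Both policies play zero at uncovered times. At covered times, define $U_t(y)=K\tilde x_t$, where

$$\tilde x_\tau=y_\tau,\qquad \tilde x_j=\Pi_jA_K\tilde x_{j-1}+(I-\Pi_j)y_j.$$

Since $\Sigma_{\tau+1}=W$, this uses only the last $H$ readings and masks. Every coefficient of the linear map $U_t$ has norm at most $CS_t$, where

$$S_t=\max\big(1,\ \max_{\tau<j<t}N_{M_j\cdots M_{t-1}}\big),\qquad \mathbb ES_t^p\le1+\sum_w\operatorname{pr}(w)N_w^p\le C.$$

We set $S_t=1$ at uncovered times.

*Step 1: two policies.* The *truncated policy* plays $U_t(y)$ if $t$ is covered and $S_j\le\Lambda$ for all $\tau\le j\le t$. Otherwise it plays zero. It is linear in the readings and $C\Lambda$-smooth.

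For $p<1$, put $\eta=\Lambda^{-1/(3-p)}$, and let $[\cdot]$ round each reading to $\eta\mathbb Z$. Let $\Theta_t(y)$ be the projection of $U_t(y)-KA_K^{t-\tau}y_\tau$ onto the ball of radius $L^2$. At covered times, the *rounded policy* plays

$$u_t=KA_K^{t-\tau}y_\tau+\mathbb E_\zeta\,\Theta_t([y+\zeta]),$$

where $\zeta$ perturbs each working reading independently and uniformly in $[-L^2/\Lambda,L^2/\Lambda]$. Translating this density by $z$ changes it by at most $\Lambda\|z\|_1/L^2$ in the $L^1$ norm. The policy is therefore $(\Lambda+C)$-smooth.

*Step 2: rare events are cheap.* Put $\nu_t=\hat x_t-\mu_t$. Given the masks, this is a centered Gaussian with bounded covariance, and

$$\hat x_{t+1}=A\hat x_t+Bu_t+\nu_{t+1}.$$

Regard the innovations $\nu_t$ and the bounded terms $B\,\mathbb E_\zeta\Theta_t$ as inputs. Under either policy, each input is propagated by a product of factors $A$ and $A_K$. Every run of $A$'s except the first is preceded by at least $cL$ factors $A_K$. For the truncated policy, this uses $S_t\le C^{t-\tau}$.

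Both matrices are stable, so for large $\Lambda$ these products decay at a uniform rate $\theta_1<1$. It follows that

$$|\delta_t|\le C\Big(L^2+\sum_{j\le t}\theta_1^{t-j}|\nu_j|\Big).$$

The sum has uniformly sub-Gaussian tails. Hence, for every event $\mathcal E$,

$$\mathbb E[|\delta_t|^2\mathbf 1_{\mathcal E}]\lesssim\mathbb P(\mathcal E)+e^{-cL^2}.\tag{13}$$

*Step 3: cost of truncation.* Whenever the truncated policy plays $U_t(y)$, it has followed the ideal controller since time $\tau$, so $\delta_t=0$. For $t\ge H$, the complementary event has probability $\lesssim\Lambda^{-p}$ by Markov's inequality. Equation (13) and Lemma A.2 give $J-J^*\lesssim\Lambda^{-p}$.

*Step 4: the smoothing error.* For the rounded policy, let $\sigma_t=\mathbb E_\zeta\Theta_t([y+\zeta])-\Theta_t([y])$ at covered times, and $\sigma_t=0$ otherwise. Then $|\sigma_t|\lesssim\min(1,\eta S_t)$. Moreover, $\sigma_t=0$ unless one of at most $dH$ working readings lies within $L^2/\Lambda$ of a rounding boundary.

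Given all masks and earlier readings, each working reading is Gaussian with variance at least $c$. The boundary event therefore has probability $\lesssim1/(\eta\Lambda)$ given the masks. Thus

$$\mathbb E|\sigma_t|^2\lesssim\frac{\mathbb E\min(1,\eta S_t)^2}{\eta\Lambda}\le\frac{\eta^p\,\mathbb ES_t^p}{\eta\Lambda}\lesssim\eta^2.\tag{14}$$

*Step 5: cost of rounding.* For $t\ge H$, consider the event that $t$ is covered and that $|\nu_j|\le L$ and $|\sigma_j|\le1$ for all $\tau\le j\le t$. By (14), its complement has probability $\lesssim\eta^2$.

On this event, run $\tilde x$ on the rounded readings, and put $\psi_j=u_j-K\tilde x_j$ and $z_j=\hat x_j-\tilde x_j$. Then $|z_\tau|\le C\eta$, $\delta_j=\psi_j-Kz_j$, and

$$z_j=\Pi_j(Az_{j-1}+B\psi_{j-1})+(I-\Pi_j)(y_j-[y_j]).$$

By Lemma A.1, $|z_j|\le C(\eta+\max_{\tau\le i<j}|\psi_i|)$. Whenever the projection in $\Theta_i([y])$ is inactive, we also have $|\psi_i|\le C\eta+|\sigma_i|$.

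We show by induction that the projection is inactive throughout $[\tau,t]$. Suppose it is inactive before time $j$. Then $|z_j|\le C$, and $|\delta_i|\le C$ for $\tau\le i<j$. The recursion $\hat x_{i+1}=A_K\hat x_i+B\delta_i+\nu_{i+1}$ gives $|\hat x_j-A_K^{j-\tau}y_\tau|\le CL$. Consequently,

$$\big|K(\tilde x_j-A_K^{j-\tau}[y_\tau])\big|\le CL<L^2,$$

so the projection is inactive at time $j$ as well.

On our event, therefore, $|\delta_t|\le C(\eta+\max_{t-H<j\le t}|\sigma_j|)$. Combining this with (13) and (14) gives $\mathbb E|\delta_t|^2\lesssim\eta^2$. By Lemma A.2, $J-J^*\lesssim\Lambda^{-2/(3-p)}$. ∎
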